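# Continuous Profit Maximization Beyond One Half: A 5/8-Approximation by Semidefinite Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous profit maximization (CPM-MS) asks for an integer vector of marketing investments that maximizes influence spread minus cost. Guo and Wu gave a $(1/2-\varepsilon)$-approximation, provided that the profits at the two ends of a pruned search box have a non-negative sum. We obtain $5/8-\varepsilon$ under the same condition, for every triggering model, when marketing actions activate users independently. This setting contains classical seed selection and the strategy functions in their experiments. Some restriction is necessary, because $1/2$ is optimal for black-box strategy functions. Our algorithm rounds a semidefinite relaxation, using a random hyperplane to perturb selection probabilities without changing their means. Under the Unique Games Conjecture, the ratio $0.709$ is unattainable, and a slower variant of the algorithm comes arbitrarily close to the best possible constant in our guarantee.

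## I. Introduction

A company that advertises in an online social network pays to reach some users and relies on them to influence others. Kempe *et al.* [1] modeled the choice of these users as influence maximization (IM). Profit maximization (PM) subtracts the expense of the campaign from its spread [2]. Guo and Wu [3] studied the lattice version, CPM-MS, where a vector $\mathbf 0\preceq\mathbf x\preceq\mathbf b$ of investments makes each user $u$ a seed with probability $h_u(\mathbf x)$.

The profit $f$ is dr-submodular, but it can decrease and can be negative. The algorithm of [3] builds an estimate $\hat f$, prunes the domain to a box $[\mathbf g^\circ,\mathbf h^\circ]$, and runs double greedy. Its main guarantee [3, Theorem 6] is a ratio of $1/2-\varepsilon$ under the condition
$$\hat f(\mathbf g^\circ)+\hat f(\mathbf h^\circ)\ge0. \tag{1}$$
To our knowledge, no larger ratio has been proved under this condition, even for classical PM.

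In this paper, we pass $1/2$ in the independent activation model of Chen *et al.* [4]. For any $\Delta>0$, our algorithm finds with high probability a vector $\hat{\mathbf x}$ with
$$f(\hat{\mathbf x})\ge\frac58\,OPT+\frac3{16}\left(\hat f(\mathbf g^\circ)+\hat f(\mathbf h^\circ)\right)-\Delta. \tag{2}$$
The corresponding coefficients in [3, Lemma 7] are $1/2$ and $1/4$. Thus (1) now yields $5/8-\varepsilon$, and the old ratio survives until the endpoint sum falls to $-\frac23OPT$. We also characterize, under the Unique Games Conjecture (UGC), the best constant $\alpha^*$ in a guarantee of this form, and prove $0.625\le\alpha^*<0.709$. The improvement is in solution quality: our algorithms are slower than double greedy, and we report no experiments.

**Organization:** Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV reduces the problem to coverage minus cost. Sec. V analyzes the rounding, and Sec. VI adds sampling to prove (2). Sec. VII treats hardness and optimality, and Sec. VIII concludes.

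## II. Related Work

**Influence Maximization:** Triggering models and general marketing strategies come from [1], and reverse influence sampling from Borgs *et al.* [5]. Chen *et al.* [4] extended reverse sampling to lattices and represented independent actions by virtual nodes. Our Lemma 1 is their representation, adapted to a box.

**Profit Maximization:** Tang *et al.* [2] introduced iterative pruning and the conditional ratio $1/2$, which [3] carried to lattices. Gu *et al.* [6] accelerated lattice double greedy by binary search. Another line of work bounds profit in terms of the optimal solution's benefit $\mu^*$ and cost $c^*$. Harshaw *et al.* [7] obtain $(1-1/e)\mu^*-c^*$, and Jin *et al.* [8] obtain $\mu^*-c^*-c^*\ln(\mu^*/c^*)$. These bounds need no endpoint condition and are strong when costs are small. At $\mu^*=2c^*$, both are below $0.31\,OPT$.

**(Dr-)submodular Maximization:** Double greedy achieves $1/2$ for non-negative submodular functions [9], which is optimal for value queries [10]. Qi [11] refined its analysis in the presence of a linear term. The work closest to ours in spirit is by Filmus *et al.* [12]. For choosing half of the sets in a coverage instance, they improve the submodular threshold $3/4$ to $0.7533$, using a semidefinite program (SDP) for the elements covered exactly twice. Like them, we mix the relaxed solution with a uniform one. For our ratio, the SDP must also gain on hyperedges of size three and control the correlations it creates on all larger ones.

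Our rounding builds on Goemans and Williamson [13]. Following a projection by independent rounding is due to Feige and Langberg [14], and preserving marginals while rounding centered vectors appears in Raghavendra and Tan [15].

## III. Problem Formulation

### A. Influence Model and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes. In a triggering model, each node independently draws a subset of its incoming edges. The drawn edges form a *realization*, which we assume can be sampled in polynomial time. The spread of a seed set is the expected number of nodes it reaches in a realization. A random *RR-set* $R$ consists of the nodes that reach a uniformly random node in a random realization.

### B. Problem Definition

There are $d$ actions with unit costs $c_i\ge0$ and investment limits $\mathbf b\in\mathbb Z_+^d$. Under $\mathbf x$, the users become seeds independently with probabilities $h_u(\mathbf x)$. Each $h_u$ is monotone and *dr-submodular*, meaning that $h_u(\mathbf x+\mathbf e_i)-h_u(\mathbf x)$ is non-increasing in $\mathbf x$. Put $c(\mathbf x)=\sum_ic_i\mathbf x(i)$. By [4, Lemma 1], expected spread minus cost equals
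$$f(\mathbf x)=n\,\mathbb E_R\Big[1-\prod_{u\in R}(1-h_u(\mathbf x))\Big]-c(\mathbf x). \tag{3}$$

**Problem 1** (CPM-MS [3]). Maximize $f$ over integer vectors $\mathbf 0\preceq\mathbf x\preceq\mathbf b$. The maximum is denoted by $OPT$.

**Definition 1** (Independent activation [4]). The actions activate users independently if
$$h_u(\mathbf x)=1-\prod_{i=1}^d\big(1-q_{ui}(\mathbf x(i))\big)$$
for given non-decreasing concave functions $q_{ui}:\{0,\dots,\mathbf b(i)\}\to[0,1]$.

Examples include classical seed selection, personalized discounts with concave response, and the attenuated strategy functions of [3, Eq. (24)].

## IV. Properties of CPM-MS

### A. Black-box Strategy Functions

**Theorem 1.** *Fix $\varepsilon>0$. If the $h_u$ are arbitrary monotone dr-submodular functions given by value oracles, a $(1/2+\varepsilon)$-approximation needs exponentially many queries in $d$, even when $f\ge0$ everywhere.*

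*Proof.* Feige *et al.* [10, Sec. 4.2] prove this lower bound for submodular functions $\varphi:2^{[d]}\to[0,d^2]$. Take a single user, $\mathbf b=\mathbf 1$, $c_i=1/(d+1)$, and
$$h_u(S)=\frac{\varphi(S)+d^2|S|}{d^2(d+1)}.$$
This function is monotone, submodular and $[0,1]$-valued, and $f=\varphi/(d^2(d+1))$. ∎

From now on, we assume independent activation.

### B. Coverage Representation

**Definition 2.** A *coverage-profit function* on a finite set $U$ has the form
$$\Phi(S)=w_0+\sum_Cw_C\,\mathbb 1[C\cap S\ne\emptyset]-\sum_{i\in S}c_i,$$
where the *hyperedges* $C\subseteq U$ are nonempty, $w_C,c_i\ge0$, and $w_0\in\mathbb R$.

Fix a box $[\mathbf g,\mathbf h]\subseteq[\mathbf 0,\mathbf b]$, and let $U=\{(i,j):\mathbf g(i)<j\le\mathbf h(i)\}$ be its undecided units. For $S\subseteq U$, put $\mathbf x_S(i)=\mathbf g(i)+|\{j:(i,j)\in S\}|$. Call $S$ a *prefix set* if it takes an initial segment of the undecided units of each action. Every vector of the box comes from a prefix set.

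A *sample* $\omega$ consists of an RR-set $R$ and independent thresholds $J_{ui}\in\{0,\dots,\mathbf b(i),\infty\}$ for $u\in R$ and $i\in[d]$, with $\Pr[J_{ui}\le j]=q_{ui}(j)$. Call $\omega$ *free* if some $J_{ui}\le\mathbf g(i)$. Let $C_\omega$ be the set of pairs $(i,J_{ui})$ that lie in $U$, and define
$$\Phi_\omega(S)=n\,\mathbb 1[\omega\text{ is free or }C_\omega\cap S\ne\emptyset]-c(\mathbf x_S).$$
Any average of such functions is a coverage-profit function.

**Lemma 1.** *We have $\mathbb E\,\Phi_\omega(S)\le f(\mathbf x_S)$, with equality for prefix sets.*

*Proof.* Given $R$, the indicator is zero with probability
$$\prod_{u\in R}\prod_i\Big(1-q_{ui}(\mathbf g(i))-\sum_{j:(i,j)\in S}\big(q_{ui}(j)-q_{ui}(j-1)\big)\Big).$$
By concavity, each factor is at least $1-q_{ui}(\mathbf x_S(i))$, with equality for prefix sets. Now apply (3). ∎

## V. Algorithm Design

In this section, $\Phi$ is an explicitly given coverage-profit function and $i,j$ denote elements of $U$.

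### A. Relaxation and Rounding

The relaxation has a unit vector $v_0$ and vectors $v_i$ with $\langle v_0,v_i\rangle=\|v_i\|^2$. Write $y_i=\|v_i\|^2\in[0,1]$ and $y_{ij}=\langle v_i,v_j\rangle$. For a hyperedge $C$, let $k=|C|$ and $s=\sum_{i\in C}y_i$, and introduce a variable $z_C$ with
$$0\le z_C\le\min\{1,s\},\qquad 2\sum_{\{i,j\}\subseteq C}y_{ij}\le k(s-z_C). \tag{4}$$
If $k\le4$, we also require a distribution on subsets $T\subseteq C$ with
$$\Pr[i\in T]=y_i,\qquad\Pr[i,j\in T]=y_{ij},\qquad\Pr[T\ne\emptyset]=z_C. \tag{5}$$
The objective is to maximize $Z=w_0+\sum_Cw_Cz_C-\sum_ic_iy_i$.

Every set $S$ gives a feasible solution of value $\Phi(S)$, with $v_i=\mathbb 1[i\in S]v_0$. Indeed, if $|S\cap C|=r\ge1$, the last constraint in (4) reads $r(r-1)\le k(r-1)$. This constraint is Kwerel's bound on the probability of a union [16].

Set
$$a(t)=\frac{13-10t}{16},\qquad\beta(t)=\sqrt{t(1-t)},\qquad\kappa=\sqrt{2/7},\qquad a_\pm(t)=a(t)\pm\kappa\beta(t).$$
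Since $(t-\frac12)^2+\beta(t)^2=\frac14$, Cauchy–Schwarz gives $|a_\pm(t)-\frac12|\le\frac12\sqrt{25/64+2/7}<\frac12$. So $a_\pm(t)$ are probabilities. Abbreviate $a_i=a(y_i)$ and $\beta_i=\beta(y_i)$.

**Algorithm 1: PerturbedRounding**

1. Draw a standard Gaussian vector $\zeta$.
2. Set $\xi_i=\operatorname{sign}\langle\zeta,\,v_i-y_iv_0\rangle$ for each $i$.
3. Given $\zeta$, omit each $i$ independently with probability $a_i+\kappa\beta_i\xi_i$.
4. Return the set $S$ of elements not omitted.

The vectors $\xi$ and $-\xi$ have the same distribution, so all odd moments vanish. In particular,
$$\Pr[i\in S]=\tfrac3{16}+\tfrac58y_i. \tag{6}$$

**Lemma 2.** *For all $i,j$, the quantity $\beta_i\beta_j\mathbb E[\xi_i\xi_j]$ is at most each of*
$$\tfrac18\beta_i\beta_j+\tfrac78(y_{ij}-y_iy_j), \tag{7}$$
$$\tfrac78\beta_i\beta_j+\tfrac74(y_{ij}-y_iy_j). \tag{8}$$

*Proof.* The vector $v_i-y_iv_0$ has norm $\beta_i$, and two such vectors have inner product $y_{ij}-y_iy_j$. If either is zero, all three expressions vanish. Otherwise, let $\rho$ be the cosine of their angle. By [13], $\mathbb E[\xi_i\xi_j]=1-\frac2\pi\arccos\rho$ and $\frac2\pi\arccos\rho\ge0.878(1-\rho)$. This gives (7), which implies (8) when $\rho\ge-6/7$.

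Otherwise, $\rho=-\cos\phi$ with $0\le\phi<0.55$, and (8) says $2\phi/\pi\le\frac18+\frac74(1-\cos\phi)$. On this range $1-\cos\phi\ge0.48\phi^2$, and $\frac18+0.84\phi^2\ge2\sqrt{0.105}\,\phi\ge2\phi/\pi$. ∎

Fix a hyperedge $C=\{1,\dots,k\}$. Write $z=z_C$, $t=s/k$, and
$$P=\Pr[S\cap C=\emptyset]=\mathbb E\prod_{i=1}^k(a_i+\kappa\beta_i\xi_i).$$
Our goal is $P\le a(z)$, the analogue of (6) for hyperedges.

### B. Small Hyperedges

**Lemma 3.** *If $k=2$, then $P\le a(z)$.*

*Proof.* Let $p=y_1y_2\le s^2/4$. By (5), $y_{12}=s-z$. By AM–GM, $\beta_1\beta_2=\sqrt{p(1-s+p)}\le p+(1-s)/2$. Bound (8) gives $P\le a_1a_2+\frac14\beta_1\beta_2+\frac12(s-z-p)$, and hence
$$256\,(P-a(z))\le36p-34s-7+32z\le9s^2-34s-7+32z.$$
For $s\le1$, use $z\le s$ to bound this by $(9s+7)(s-1)\le0$. For $1\le s\le2$, use $z\le1$ to bound it by $(9s-25)(s-1)\le0$. ∎

**Lemma 4.** *If $k\in\{3,4\}$ and $s\le7/4$, then $P\le a(z)$.*

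*Proof.* Let $a_{-ij}=\prod_{l\in C\setminus\{i,j\}}a_l$, and expand the product defining $P$. Bound the quadratic terms by (7) and $\beta_i\beta_j\le1/4$. Bound the quartic term, if present, by $\kappa^4/16=1/196$. This yields $P\le F(y)+\frac14\sum_{i<j}a_{-ij}y_{ij}$, where
$$F(y)=\prod_ia_i+\sum_{i<j}a_{-ij}\Big(\frac1{112}-\frac{y_iy_j}4\Big)+\frac{\mathbb 1[k=4]}{196}.$$

The polynomial $F$ is symmetric and affine in each variable. For $k=3$, its mixed derivative $\partial_1\partial_2F$ is $\frac9{64}a_3+\frac5{16}y_3\ge0$. For $k=4$, it is
$$\tfrac9{64}a_3a_4+\tfrac5{16}(y_3a_4+y_4a_3)+\tfrac{25}{64}\big(\tfrac1{112}-\tfrac14y_3y_4\big).$$
This is also non-negative, since $a_i\ge3/16$ makes the middle term at least $\frac{30}{256}y_3y_4$.

Averaging two coordinates therefore cannot decrease $F$, so $F(y)\le F_k(s):=F(s/k,\dots,s/k)$. Moreover, $F_k$ is convex, because its second derivative is a non-negative combination of mixed derivatives. Substitution gives the following upper bounds.

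| | $s=0$ | $s=1$ | $s=7/4$ |
|---|---|---|---|
| $F_3(s)$ | $0.5582$ | $0.1864$ | $-0.0124$ |
| $F_4(s)$ | $0.4763$ | $0.1733$ | $0.0217$ |

By (5), $s-z=\mathbb E\max\{|T|-1,0\}$. Consequently,
$$P\le F_k(s)+\frac B4(s-z),\qquad B=\max_{T\subseteq C,\ |T|\ge2}\frac{\sum_{\{i,j\}\subseteq T}a_{-ij}}{|T|-1}\le2.$$
If $s\le1$, convexity and the table give $F_k(s)\le a(s)$. Thus $P\le a(s)+\frac58(s-z)=a(z)$.

Now let $1\le s\le7/4$. For $k=3$, we have $\sum a_i\le29/16$, so $B\le B_3:=1$. For $k=4$, we have $\sum a_i\le21/8$ and $a_i\le13/16$. Sets $T$ of sizes $2,3,4$ then give at most
$$\left(\tfrac{13}{16}\right)^2,\qquad\tfrac12\cdot\tfrac{13}{16}\cdot\tfrac{29}{16},\qquad2\left(\tfrac{21}{32}\right)^2,$$
so $B\le B_4:=7/8$. By the table, the convex function $F_k(s)+B_k(s-1)/4$ is below $3/16$ at both $s=1$ and $s=7/4$. Hence $P\le\frac3{16}+\frac14(1-z)\le a(z)$. ∎

### C. Hyperedges of Arbitrary Size

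Positive correlations make a large hyperedge easier to miss. The next lemma limits this effect using only (4).

**Lemma 5.** *If $0<t<1$, then*
$$P\le H(z):=(1-\lambda)\,a(t)^k+\lambda\,\frac{a_+(t)^k+a_-(t)^k}2,\qquad\lambda=1-\frac78\cdot\frac{kz-s}{s(k-s)}.$$

*Proof.* Put $X=\sum_i\beta_i\xi_i$ and $L=k\beta(t)=\sqrt{s(k-s)}$. Concavity of $\beta$ gives $|X|\le\sum\beta_i\le L$. Sum (7) over all ordered pairs, including $i=j$, and use (4):
$$\mathbb EX^2\le\tfrac18L^2+\tfrac78\big(s+k(s-z)-s^2\big)=\lambda L^2.$$
By AM–GM and the symmetry of $X$,
$$P\le\mathbb E\big(a(t)+\kappa X/k\big)^k=\mathbb E\,\Psi(X^2),\qquad\Psi(r)=\sum_j\binom k{2j}a(t)^{k-2j}\Big(\frac{\kappa^2r}{k^2}\Big)^j.$$
The function $\Psi$ is convex and non-decreasing on $[0,L^2]$. Bounding it by its chord gives $P\le(1-\lambda)\Psi(0)+\lambda\Psi(L^2)=H(z)$. ∎

**Lemma 6.** *Every hyperedge satisfies $P\le a(z)$.*

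*Proof.* If $z\le t$, then $P\le\min_ia_i\le a(t)\le a(z)$. This covers $k=1$ and $t\in\{0,1\}$.

Otherwise, $t<z\le\bar z:=\min\{1,s\}$. The function $H$ is affine in $z$. At $z=t$ we have $\lambda=1$, so $H(t)\le(a_+(t)+a_-(t))/2=a(t)$. It therefore suffices to prove $\bar H:=H(\bar z)\le a(\bar z)$ in the cases left open by Lemmas 3 and 4. At $z=\bar z$,
$$\lambda=\frac18+\frac{7(1-s)}{8(k-s)}\quad(s\le1),\qquad\lambda=1-\frac7{8s}\quad(s\ge1).$$
For $s\ge1$, the target is $a(1)=0.1875$. Below, $a$ and $a_\pm$ without an argument are evaluated at $t$.

*Case 1: $k\in\{3,4\}$ and $s\ge7/4$.* On $[7/16,1]$, the function $a_+$ decreases and $a_-$ is convex, so both can be bounded at endpoints.

For $k=3$, we have $t\ge7/12$, which gives $a_+\le0.712$ and $a_-\le0.188$. Hence $\bar H\le(a_+^3+a_-^3)/2<0.184$.

For $k=4$, we have $t\ge7/16$, which gives $a\le0.5391$, $a_+\le0.8043$ and $a_-\le0.274$. As $\lambda\le25/32$,
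$$\bar H\le\tfrac7{32}(0.0845)+\tfrac{25}{32}(0.2121)<0.185.$$

*Two estimates for $k\ge5$.* Let $A=\ln(16/13)$ and $\gamma=16\kappa/13$, so that $\gamma^2=512/1183$. We use $1+r\le e^r$ and $\gamma L\le A(k-s)+\gamma^2s/(4A)$. Since $A+10/13-\gamma^2/(4A)>0.455$,
$$a_+^k\le\exp(-Ak-10s/13+\gamma L)\le e^{-0.45s}. \tag{9}$$
We also have
$$a^k\le0.154\exp\big(-\tfrac{10}{11}(\min\{s,2\}-1)\big). \tag{10}$$
For $k=5$, this follows from $a^5=(11/16)^5\big(1-\frac2{11}(s-1)\big)^5$. For $k\ge6$, it follows from
$$a^k\le(13/16)^6e^{-10s/13}\le0.1334\,e^{-10(s-1)/13}$$
and $0.1334\,e^{10/11-10/13}<0.154$.

*Case 2: $k\ge5$ and $s\le1$.* Here $\frac18\le\lambda\le\frac18+\frac7{32}(1-s)$. Using $a_-\le a$, (9) and (10),
$$\bar H\le\tfrac{15}{16}(0.154)\,e^{10(1-s)/11}+\big(\tfrac1{16}+\tfrac7{64}(1-s)\big)e^{-0.45s}.$$
The right side is convex on $[0,1]$. It is below $0.54$ at $s=0$ and below $0.185$ at $s=1$, so it is at most $a(s)$.

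*Case 3: $k\ge5$ and $1\le s\le2$.* Now $L\ge2$ and $\kappa/a\ge\gamma$, so $a_-^k\le a^ke^{-\gamma L}\le0.27a^k$. Therefore
$$\bar H\le a^k\Big(0.135+\frac{0.757}s\Big)+\Big(\frac12-\frac7{16s}\Big)e^{-0.45s}.$$
By (10) and convexity, $e^{0.45s}a^k\le0.242\,e^{-0.45(s-1)}\le0.242(1.36-0.36s)$. Multiplying out gives
$$e^{0.45s}\bar H\le0.479-0.011s-0.188/s.$$
The tangent at $s=1$ gives $\frac3{16}e^{0.45s}\ge0.161+0.132s$. Thus
$$e^{0.45s}\big(\tfrac3{16}-\bar H\big)\ge0.143s+0.188/s-0.318\ge2\sqrt{0.143\cdot0.188}-0.318>0.$$

*Case 4: $k\ge5$ and $s\ge2$.* The function $\lambda e^{-0.45s}$ decreases in $s$, since its logarithmic derivative is at most $7/18-0.45$. Hence
$$\bar H\le a^k+\tfrac\lambda2e^{-0.45s}\le0.154\,e^{-10/11}+\tfrac9{32}e^{-0.9}<0.177.$$
This completes the proof. ∎

**Theorem 2.** *From any feasible solution of value $Z$, Algorithm 1 returns $S$ with*
$$\mathbb E\,\Phi(S)\ge\tfrac58Z+\tfrac3{16}\big(\Phi(\emptyset)+\Phi(U)\big).$$

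*Proof.* Lemma 6 and (6) give
$$\mathbb E\,\Phi(S)\ge w_0+\sum_Cw_C\big(\tfrac3{16}+\tfrac58z_C\big)-\sum_ic_i\big(\tfrac3{16}+\tfrac58y_i\big).$$
This is the stated bound, because $\Phi(\emptyset)=w_0$ and $\Phi(U)=w_0+\sum w_C-\sum c_i$. ∎

## VI. Sampling Techniques

### A. The Complete Algorithm

Let $\hat f$ be obtained from (3) by averaging over sampled RR-sets. It is dr-submodular [4, Lemma 2]. For such a function, the iterative pruning of Guo and Wu uses polynomially many evaluations and returns a box containing every maximizer [3, Lemma 4]. It never decreases the sum of the two endpoint values [3, Lemma 6].

**Algorithm 2: SDP-IP-RIS**, with parameters $\Delta>0$ and $\delta>1$

1. Set $\eta=\Delta/6$ and $\theta=\lceil n^2(\|\mathbf b\|_1\ln2+\ln(6\delta))/(2\eta^2)\rceil$.
2. Build $\hat f$ from $\theta$ RR-sets, and prune to obtain $[\mathbf g^\circ,\mathbf h^\circ]$.
3. Draw $\theta$ fresh samples $\omega$ for this box. Let $\hat\Phi$ be the average of the $\Phi_\omega$.
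4. Solve the relaxation of $\hat\Phi$ to additive accuracy $\eta$.
5. Run Algorithm 1 independently $\lceil(1+n/\eta)\ln(3\delta)\rceil$ times.
6. Among these outputs and $\emptyset$, choose $S$ maximizing $\hat\Phi$. Return $\hat{\mathbf x}=\mathbf x_S$.

As in [3], a multiplicative guarantee uses a lower bound $0<\underline{OPT}\le OPT$.

**Theorem 3** (Main result). *For CPM-MS with independent activation, with probability at least $1-1/\delta$, Algorithm 2 returns $\hat{\mathbf x}$ with*
$$f(\hat{\mathbf x})\ge\tfrac58\,OPT+\tfrac3{16}\big(\hat f(\mathbf g^\circ)+\hat f(\mathbf h^\circ)\big)-\Delta,$$
*and the same inequality holds with $f$ in place of $\hat f$. On this event, if $\Delta=\varepsilon\,\underline{OPT}$ and (1) holds, then*
$$f(\hat{\mathbf x})\ge(5/8-\varepsilon)\,OPT.$$

*Proof.* There are at most $2^{\|\mathbf b\|_1}$ feasible vectors, and at most that many subsets of $U$. By Hoeffding's inequality and a union bound, each of the statements
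$$|\hat f-f|\le\eta\ \text{ everywhere},\qquad|\hat\Phi-\mathbb E\Phi_\omega|\le\eta\ \text{ everywhere}$$
fails with probability at most $1/(3\delta)$. Assume that both hold.

The pruned box contains a maximizer of $\hat f$, whose true profit is at least $OPT-2\eta$. Lemma 1 then gives $\max\hat\Phi\ge OPT-3\eta$. It also gives
$$\hat\Phi(\emptyset)+\hat\Phi(U)\ge f(\mathbf g^\circ)+f(\mathbf h^\circ)-2\eta\ge\hat f(\mathbf g^\circ)+\hat f(\mathbf h^\circ)-4\eta.$$

By Theorem 2, each rounding has expected value at least
$$M=\tfrac58(\max\hat\Phi-\eta)+\tfrac3{16}\big(\hat\Phi(\emptyset)+\hat\Phi(U)\big).$$
If $\hat\Phi(\emptyset)\ge M$, the chosen set has value at least $M$. Otherwise, every set has value at most $\hat\Phi(\emptyset)+n\le M+n$, so each rounding reaches $M-\eta$ with probability at least $\eta/(n+\eta)$. All repetitions fail with probability at most $1/(3\delta)$.

Outside these three failure events, Lemma 1 gives $f(\hat{\mathbf x})\ge\hat\Phi(S)-\eta\ge M-2\eta$. The total error is at most $(\frac58\cdot4+\frac3{16}\cdot4+2)\eta<\Delta$. ∎

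### B. Time Complexity

The relaxation has one matrix of order at most $\|\mathbf b\|_1+1$, and $O(\theta+\|\mathbf b\|_1)$ further variables and constraints. We treat numerical precision as in [13]. The running time is polynomial in the input size, $\|\mathbf b\|_1$, $1/\Delta$ and $\log\delta$. The algorithm of [3] also depends polynomially on $\|\mathbf b\|_1$ and $1/(\varepsilon\,\underline{OPT})$.

## VII. Hardness and Optimality

We use two general results on constraint satisfaction. Fix a finite family of $[0,1]$-valued payoff functions of Boolean variables. An instance $I$ is a weighted average of these payoffs applied to tuples of variables. Let $\mathrm{opt}(I)$ be its maximum. Let $\mathrm{sdp}(I)$ be the value of its basic SDP, which has vectors as in Sec. V and, for every constraint, a distribution on local assignments with matching first and second moments.

- **(R)** [17]. Assume UGC. If some instance has $\mathrm{sdp}\ge c$ and $\mathrm{opt}\le c'$, then for every sufficiently small $\eta>0$ it is NP-hard to distinguish $\mathrm{opt}\ge c-\eta$ from $\mathrm{opt}\le c'+\eta$.
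- **(RS)** [18]. For fixed $\eta>0$, a polynomial-time algorithm attains value at least $\inf\{\mathrm{opt}(J):\mathrm{sdp}(J)\ge\mathrm{sdp}(I)-\eta\}-\eta$.

A proof of UGC has recently been announced [19]. We keep it as an explicit hypothesis.

A coverage-profit function with $w_0=0$ and integer weights is itself a CPM-MS objective. To see this, take an edgeless graph with $w_C$ users for each $C$, put $\mathbf b=\mathbf 1$, and give these users $q_{ui}(0)=0$ and $q_{ui}(1)=\mathbb 1[i\in C]$. Scaling and rounding the constraint weights to polynomially bounded integers preserves constant gaps.

**Theorem 4.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time algorithm approximates CPM-MS with independent activation within a constant larger than $\frac98\,4^{-1/3}=0.7087\ldots$, even when $f\ge0$ everywhere.*

*Proof.* Apply the payoff $(x_1\vee x_2\vee x_3\vee x_4)-\frac14\sum_ix_i$, which lies in $[0,1]$, to all quadruples of $N$ variables. As $N\to\infty$, the optimum tends to
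$$\max_{p\in[0,1]}\big(1-(1-p)^4-p\big)=\tfrac34\,4^{-1/3}.$$
For the SDP, use the moments $y_i=1/3$ and $y_{ij}=1/9$ of independent Bernoulli variables. On each quadruple, give probability $2/9$ to each singleton and $1/9$ to the full set. This distribution has the required moments and expected payoff $2/3$. (The use of pairwise independence follows [20].) Now apply (R). Every instance built from this payoff is a non-negative coverage-profit function. ∎

For a coverage-profit function $\Phi$, let $\Phi^\circ=\Phi-\frac12(\Phi(\emptyset)+\Phi(U))$. An algorithm has an *$\alpha$-guarantee* if $\mathbb E\,\Phi^\circ(S)\ge\alpha\max\Phi^\circ$, that is,
$$\mathbb E\,\Phi(S)\ge\alpha\max\Phi+\tfrac{1-\alpha}2\big(\Phi(\emptyset)+\Phi(U)\big).$$
Associate with $\Phi$ the instance that has a clause $\bigvee_{i\in C}x_i$ of weight $w_C$ for each $C$, and a clause $\neg x_i$ of weight $c_i$ for each $i$. If the total weight is $W$, its normalized objective is $\frac12+\Phi^\circ/W$. Define
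$$\alpha^*=\inf\frac{\mathrm{opt}(I)-1/2}{\mathrm{sdp}(I)-1/2},$$
where $I$ ranges over all such instances, of any arity, with $\mathrm{sdp}(I)>1/2$.

**Theorem 5.** *We have $5/8\le\alpha^*\le\frac98\,4^{-1/3}$. For every fixed $\alpha\in(0,\alpha^*)$, a variant of Algorithm 2 satisfies (2) with coefficients $\alpha$ and $(1-\alpha)/2$, in time polynomial in the same parameters. Under the hypotheses of Theorem 4, this is impossible for $\alpha\in(\alpha^*,1]$.*

*Proof.* A basic SDP solution satisfies (4) and (5), so Theorem 2 gives $\alpha^*\ge5/8$. The instance in Theorem 4 has $\Phi^\circ=\Phi$ and gives the upper bound.

For the algorithm, first cancel each singleton hyperedge against the cost of its element until one of the two weights is zero. This leaves $\Phi$ unchanged. Let $W_1$ be the remaining weight of unary clauses, $W_2$ the weight of the other clauses, and $m^*=\max\Phi^\circ$. A uniformly random set shows $m^*\ge W_2/4$. Satisfying all unary clauses shows $m^*\ge(W_1-W_2)/2$. Hence $W\le10m^*$.

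Fix a small $\tau>0$, and choose $K$ with $(1-\tau)^K\le\tau$. Delete the hyperedges of size greater than $K$. Let $W'$ be their weight and $\Phi_K$ the remaining function, so that $m^*\le\max\Phi_K^\circ+W'/2$. Every associated instance has $\mathrm{opt}\ge1/2$. Thus (RS) and the definition of $\alpha^*$ give a set with $\Phi_K^\circ\ge\alpha^*\max\Phi_K^\circ-2\tau W$.

Add each element to this set independently with probability $\tau$. The expected extra cost is at most $\tau W$, and each deleted hyperedge is hit with probability at least $1-\tau$. Therefore
$$\mathbb E\,\Phi^\circ(S)\ge\alpha^*\max\Phi_K^\circ+W'/2-4\tau W\ge(\alpha^*-40\tau)\,m^*.$$
For small $\tau$, this is an $\alpha$-guarantee. Use this procedure in place of the relaxation and rounding in Algorithm 2. The proof of Theorem 3 then applies with the new coefficients.

Finally, let $\alpha>\alpha^*$. Some instance has a ratio below $\alpha$ in the definition of $\alpha^*$, and it uses finitely many payoffs. Applying (R) to it shows that an $\alpha$-guarantee is NP-hard, even with an additive error of a sufficiently small constant times $W$. The embedding above transfers this to CPM-MS. Pruning only increases the endpoint sum, so a guarantee for the pruned box would imply one for $[\mathbf 0,\mathbf b]$. ∎

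## VIII. Conclusion

With independent activation, the ratio for continuous profit maximization rises from $1/2-\varepsilon$ to $5/8-\varepsilon$ under an unchanged endpoint condition. No such improvement is possible for black-box strategy functions. Under UGC, the best constant in a guarantee of the form (2) is $\alpha^*$, which lies between $0.625$ and $0.709$. Its exact value remains open, as does passing $1/2$ at the speed of double greedy.
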